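# Differencing Out Quantile-Specific Effects in Panel Data Quantile Regression with Temporal Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for fixed effects quantile regression rests on estimating every individual effect, and therefore on long panels with weak temporal dependence. We show that when the linear specification holds across quantiles, the quantile-specific effects can be differenced out, and we determine how much can then be learned. Under unrestricted temporal dependence, $T$ periods identify the first $T-1$ moments of a quantile coefficient function and, in general, no other average of it. For a monotone coefficient with $r$ derivatives, the identified set has worst-case width of exact order $T^{-r}$. With one regressor the minimax rate is $(T\wedge\log N)^{-r}$, and $K+1$ periods give $\sqrt N$ wild bootstrap inference in standard $K$-parameter families. Under geometric mixing, a partitioned version of the transformation gives nonparametric $\sqrt{NT}$ inference on a quantile-varying slope whenever $N=O(T^{r-1-\nu})$ for some $\nu>0$. The exponent $r-1$ is sharp, and attaining it requires no extra smoothness of the individual effects.

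## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) describes how a covariate shifts different parts of an outcome distribution. Its standard panel version, the fixed effects quantile regression (FE-QR) estimator of Koenker (2004), fits one intercept per unit. In most applications this intercept is allowed to change with the quantile, so each unit carries an unknown function.

The theory of FE-QR requires these intercepts to be estimated accurately. Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020) obtain a centered normal limit for mixing data when the number of periods $T$ grows faster than the number of units $N$. Galvao and Kato (2016), Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026) characterize and remove the leading bias, which is of order $1/T$. The last paper allows $N/T^3\to0$ for serially independent data whose conditional distribution has six derivatives.

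Our starting point is Galvao, Lamarche and Parker (2025), who propose a partitioned wild bootstrap for FE-QR under geometric mixing and $N(\log T)^4/T\to0$. They trace the difficulty of handling temporal dependence to a missing tool. Mean regression has the within transformation, which removes the effects for any panel length and any serial correlation. No analogue is available for their model.

This paper constructs such a transformation for the case where the model holds across quantiles, and establishes its limits. The transformation raises the outcome to the power $k$ and takes a $k$-th order difference in the regressor. We obtain three results.

First, with no restriction on temporal dependence, we find which averages of the coefficient function are identified, the order of the width of the identified set, and the minimax rate for all $N$ and $T$ (Theorem 1). The lower bounds show that no procedure improves on the transformation in order of magnitude. Second, for parametric coefficient functions we obtain $\sqrt N$ bootstrap inference at fixed $T$, with the effects and the dependence left unrestricted (Theorem 2). Third, under geometric mixing, a local version of the transformation gives nonparametric $\sqrt{NT}$ inference up to a sharp power of $T$ (Theorem 3). If the common slope is infinitely smooth, any power is allowed, even though the error density has only one bounded derivative.

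The closest precedent is Ponomareva (2011). She proposed recovering panel quantile coefficients from a sequence of moments, and gave conditions for identification in short panels, including quantile-varying effects with continuous covariates. The idea of working through moments is hers. Theorem 1 implies that point identification must rest on restrictions beyond those of Section 2. Canay (2011) obtains identification for pure location effects. Rosen (2012) and Khan and Tamer (2026) study the identifying power of a restriction at one quantile, and the latter show that under arbitrary dependence additional periods need not deliver point identification.

We also borrow several tools. Conditional moments that are polynomial in the regressor are familiar from random coefficient models (Beran and Hall, 1992), and Hausman, Liu, Luo and Palmer (2021) use the random coefficient form of quantile regression to handle measurement error. Partialling out unit-specific coefficients follows Chamberlain (1992). In tomography, our moment identities are the Helgason–Ludwig conditions, and functions with vanishing projections are called ghosts (Natterer, 1986). The new step in our lower bounds turns a ghost into two quantile models with the same joint distribution over time.

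Section 2 presents the model. Section 3 introduces the transformation and treats unrestricted dependence. Section 4 treats mixing panels, and Section 5 concludes. Proofs are in the appendix.

## 2 Fixed effects quantile regression with dependent data

We observe $y_i=(y_{i1},\dots,y_{iT})$ and $X_i=(x_{i1},\dots,x_{iT})$, with $x_{it}\in\mathbb R^p$, for $i=1,\dots,N$. The model is
$$Q_{y_{it}}(u\mid X_i,\alpha_i)=\alpha_i(u)+x_{it}'\beta(u),\qquad 0<u<1. \tag{1}$$
Equivalently, $y_{it}=\alpha_i(U_{it})+x_{it}'\beta(U_{it})$, where each rank $U_{it}$ is uniform given $(X_i,\alpha_i)$. The function $\alpha_i$ may depend on $X_i$ in any way. The joint law of $(U_{i1},\dots,U_{iT})$ is unrestricted and may depend on $(X_i,\alpha_i)$.

Fix a unit vector $d\in\mathbb R^p$, for example a coordinate vector, and let $b(\cdot)$ be the quantile function of $d'\beta(U)$ for uniform $U$. Thus $b$ is the sorted coefficient function, and $b=d'\beta$ when $d'\beta$ is increasing. A decreasing coefficient is covered by changing the sign of $d$. In location-scale models every $d'\beta$ is monotone. The parameter of interest is $b(\tau)$, and we write
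$$\mu_k=\int_0^1 (d'\beta(u))^k\,du=\int_0^1 b(u)^k\,du .$$
Dots denote derivatives, and $J=[\tau-\varepsilon,\tau+\varepsilon]\subset(0,1)$. We use the following conditions.

**(A1)** The triples $(y_i,X_i,\alpha_i)$ are i.i.d. across $i$.

**(A2)** Equation (1) holds for $t=1,\dots,T$.

**(A3)** $\|x_{it}\|\le1$, $|\alpha_i(u)|\le M$ and $\|\beta(u)\|\le M$, where $M\ge3$.

**(A4)** On $J$, the function $b$ has $r\ge2$ continuous derivatives, all bounded by $L\ge2$, and $\dot b\ge1/L$.

**(A5)** The support of $X_i$ contains a path $x_t^\circ=x_0+a_td$ with distinct $a_1,\dots,a_T$.

**(A6)** $p=1$, and for each $l\le T$ the vector $(x_{i1},\dots,x_{il})$ has a density bounded by $L^l$.

Assumption (A2) strengthens the model of Galvao, Lamarche and Parker (2025) in two ways: it holds at all quantiles, and it conditions on the whole regressor path. In exchange we drop stationarity, mixing, all smoothness of $\alpha_i$, and any relation between $N$ and $T$. The usual assumption of a density with a bounded derivative corresponds to $r=2$ in (A4). Assumption (A5) says that the regressor of interest can move while the others, which may be discrete, stay nearly fixed. Assumption (A6) is used only for the minimax upper bound.

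FE-QR cannot be expected to work in this setting. When $T=2$, its profiled objective is $\min(\tau,1-\tau)\sum_i|y_{i2}-y_{i1}-(x_{i2}-x_{i1})'\beta|$, so it returns the same slope at every quantile.

## 3 Higher-order within transformation

### 3.1 Definition

By (1),
$$\mathrm E[y_{it}^k\mid X_i,\alpha_i]=\int_0^1\big(\alpha_i(u)+x_{it}'\beta(u)\big)^k\,du. \tag{2}$$
The right side is a polynomial in $x_{it}$ whose coefficients do not change over time. The individual effect enters only the terms of degree below $k$. This proves the following lemma.

**Lemma 1.** *Under (A2) and (A3), let $c_1,\dots,c_T$ be functions of $X_i$ such that $\sum_tc_tq(x_{it})=0$ for every polynomial $q$ of degree less than $k$. Then*
$$\mathrm E\Big[\sum_tc_ty_{it}^k\ \Big|\ X_i,\alpha_i\Big]=\sum_tc_t\int_0^1(x_{it}'\beta(u))^k\,du .$$

For $k=1$ this is the usual within transformation. For $k=2$ and a scalar regressor with path $(-1,0,1)$, it gives $\mathrm E[y_{i1}^2-2y_{i2}^2+y_{i3}^2\mid X_i,\alpha_i]=2\int\beta^2$. No product of outcomes from different periods appears, so temporal dependence plays no role.

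### 3.2 Identification and optimal rates

Fix the law of $X_i$, and let $\mathcal M$ be the set of structures with this law that satisfy (A1)–(A4). Two structures are *equivalent* if they generate the same law of $(y_i,X_i)$. A functional is *identified* if it agrees on every pair of equivalent structures in $\mathcal M$. Define
$$W_T=\sup_{\text{equivalent pairs}}|b(\tau)-\tilde b(\tau)|,\qquad R_{NT}=\inf_{\hat b}\sup_{\mathcal M}\mathrm E|\hat b-b(\tau)| .$$
These are the largest width of the identified set and the minimax risk.

**Theorem 1.** *Let $T\ge2$ and $N\ge3$. There are constants $0<c<C$, depending only on $(\tau,\varepsilon,r,L,M)$, such that the following hold.*

*(a) Under (A5), for continuous $g$ on $[-M,M]$, the functional $\int_0^1g(d'\beta(u))\,du$ is identified if and only if $g$ is a polynomial of degree at most $T-1$.*

*(b) Under (A5), $\;cT^{-r}\le W_T\le CT^{-r}$.*

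*(c) Under (A6), $\;c\,(T\wedge\log N)^{-r}\le R_{NT}\le C\,(T\wedge\log N)^{-r}$.*

*The necessity in (a) and both lower bounds hold for every $p$ and every law of $X_i$.*

By part (b), no finite panel identifies $b(\tau)$ throughout the model. Yet the identified set shrinks to a point as $T$ grows, even when the data are not ergodic and no individual effect can be learned. For $r=2$ its width is $O(T^{-2})$, which is of smaller order than the bias of FE-QR under serial independence.

By part (c), $b(\tau)$ is uniformly consistently estimable if and only if $N$ and $T$ both diverge, at any relative speed. Periods beyond the order of $\log N$ do not improve the rate.

**Remark 1.** For $p=1$, the direction of a nonconstant monotone coefficient is also identified. By (1),
$$\operatorname{Var}(y_{i2}\mid X_i)-\operatorname{Var}(y_{i1}\mid X_i)$$
equals $x_{i2}-x_{i1}$ times an average covariance between $\beta(U)$ and the sum of the two conditional quantile functions evaluated at $U$. That covariance is positive for increasing $\beta$ and negative for decreasing $\beta$.

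### 3.3 Practical implementation of the bootstrap

Let $p_k(x)$ collect the monomials of degree exactly $k$, and define $m_k$ by $\int(x'\beta(u))^kdu=p_k(x)'m_k$. Let $P_{ik}$ have rows $p_k(x_{it})'$, and let $y_i^k$ have entries $y_{it}^k$. Let $\Pi_{ik}$ be the residual-maker matrix of a regression, within unit $i$, on all monomials of degree below $k$.

**Step 1.** For $k=1,\dots,K$, compute
$$\hat m_k=\Big(\sum_iP_{ik}'\Pi_{ik}P_{ik}\Big)^{-1}\sum_iP_{ik}'\Pi_{ik}y_i^k,\qquad \hat\mu_k=p_k(d)'\hat m_k .$$

**Step 2.** Draw i.i.d. standard normal weights $w_i$, common to all $k$.

**Step 3.** Replace $y_i^k$ by $P_{ik}\hat m_k+w_i\Pi_{ik}(y_i^k-P_{ik}\hat m_k)$ and repeat Step 1 to obtain $\mu^*=(\mu_1^*,\dots,\mu_K^*)'$.

The moments can be converted into quantile effects through a model for the coefficient function, as in Frumento, Bottai and Fernández-Val (2021):
$$d'\beta(u)=b_\vartheta(u)=\sum_{j=1}^K\vartheta_j\phi_j(u),\qquad\vartheta\in\Theta. \tag{3}$$
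We require the $\phi_j$ to be continuous on $[0,1]$ and to form a Chebyshev system, meaning that no nontrivial combination has $K$ zeros. Polynomials of degree $K-1$ are one example. The set $\Theta$ is compact, has the true value in its interior, and contains only strictly increasing functions. Let $\hat\vartheta$ and $\vartheta^*$ minimize the Euclidean distance from $(\int b_\vartheta^k)_{k\le K}$ to $\hat\mu$ and $\mu^*$, respectively.

### 3.4 Bootstrap consistency

**Theorem 2.** *Assume (A1)–(A3), that $X_i$ has a density, and that $T>\binom{K-1+p}{p}$ is fixed. Let $N\to\infty$.*

*(a) $\sqrt N(\hat\mu-\mu)$ has a centered normal limit. Conditionally on the data, $\sqrt N(\mu^*-\hat\mu)$ converges to the same limit in probability.*

*(b) Under (3), $\vartheta$ is point identified, and (a) holds with $(\hat\vartheta,\vartheta^*,\vartheta)$ in place of $(\hat\mu,\mu^*,\mu)$.*

With one regressor, $K+1$ periods therefore suffice for $K$ parameters. No bandwidth, block length or density estimate is needed.

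**Remark 2.** Without (3), one can collect $\tilde b(\tau)$ over all nondecreasing $\tilde b$ satisfying (A3) and (A4) whose moments lie in a bootstrap confidence ball for $\mu$. If the limit in (a) is not a point mass, this set has at least nominal asymptotic coverage. By Lemma A.1 its diameter is at most $CK^{-r}+O_p(N^{-1/2})$.

## 4 Partitioned estimation in long panels

The logarithmic rate in Theorem 1 is the cost of unrestricted dependence. We now impose the mixing condition of Galvao, Lamarche and Parker (2025) and treat the effects as fixed.

### 4.1 Definition

Write $z=(1,x')'$, $\theta_i(u)=(\alpha_i(u),\beta(u)')'$ and $\gamma(u)=d'\beta(u)$. The target is now $\gamma(\tau)$ itself. Given an integer $r\ge2$ and $0<\nu<r-1$, set
$$\kappa=\frac{\nu}{6r},\qquad k=\Big\lceil\frac r{2\kappa}\Big\rceil,\qquad \delta=T^{-1/2+\kappa},\qquad h=T^{-1/2+2\kappa}.$$
Let $P(x)\in\mathbb R^n$ collect the monomials of degree at most $k$, and let $\Gamma_i=\mathrm E[P(x_{it})P(x_{it})']$. Define $\lambda$ so that $\lambda'a$ is the value at $d$ of the degree-$k$ part of the polynomial $a'P(x)$. The following conditions replace (A1)–(A6). The data generating process may change with $(N,T)$ as long as the constants do not.

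**(B1)** The processes $(y_{it},x_{it})_t$ are independent across $i$, strictly stationary, and $\beta$-mixing with coefficients at most $C_0a_0^j$, where $a_0<1$. Also $\|x_{it}\|\le1$.

**(B2)** $Q_{y_{it}}(u\mid x_{it})=z_{it}'\theta_i(u)$ for $u\in J$. On $J$, $\dot\theta_i$ is bounded by $L$ and $L$-Lipschitz, and $z_{it}'\dot\theta_i\ge1/L$.

**(B3)** On $J$, $\gamma$ has $r$ continuous derivatives bounded by $L$, and $|\dot\gamma(\tau)|\ge1/L$.

**(B4)** The eigenvalues of the $\Gamma_i$ are bounded away from zero.

**(B5)** The average $V_N$ over $i$ of the long-run variances of
$$\xi_{it}=\lambda'\operatorname{adj}(\Gamma_i)P(x_{it})\,(z_{it}'\dot\theta_i(\tau))^k\,\{I(y_{it}\le z_{it}'\theta_i(\tau))-\tau\}$$
is bounded away from zero. Here $\operatorname{adj}$ is the adjugate matrix.

Assumption (B2) restricts only quantiles near $\tau$ and conditions only on current regressors. It permits feedback and heavy tails. Its smoothness requirement is that of a positive density with a bounded derivative. Only the common slope must be smoother, and it must vary with the quantile. Assumption (B4) holds for every $k$ if the regressors have densities bounded below on balls of a fixed radius. Assumption (B5) follows from the others if the $\xi_{it}$ are serially uncorrelated.

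The estimator rests on the following observation. Reading off the leading coefficient in (2) amounts to extrapolating to an infinite regressor value, where the intercept is negligible. Given a rough pilot estimate, a suitably rescaled quantile score also has a nearly polynomial conditional mean, so it can be extrapolated in the same way. Removing noise by extrapolation goes back to Cook and Stefanski (1994). Bonhomme, Jochmans and Weidner (2024) combine sample splitting with high-order insensitivity to the effects in likelihood models.

Let $S$ be a $C^\infty$ function that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\int\omega^j\,dS(\omega)=0$ for $1\le j<r$. Let $z_\infty=(0,d')'$.

**Step 1.** Partition each unit's series into $n+2$ cells of equal, maximal length, separated by gaps of $\lceil(\log T)^2\rceil$ periods.

**Step 2.** On the first cell, run the unit's own quantile regressions of $y$ on $z$ at levels $\tau$ and $\tau+h$. Call the estimates $\tilde\theta$ and $\tilde\theta+h\tilde\vartheta$.

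**Step 3.** On the second cell, compute the average $\hat v(c)$ of $P(x_{it})\psi_{it}(c)$, where
$$\psi_{it}(c)=(z_{it}'\tilde\vartheta)^k\left\{S\left(\frac1h\left[\frac{c-z_\infty'\tilde\theta}{z_\infty'\tilde\vartheta}-\frac{y_{it}-z_{it}'\tilde\theta}{z_{it}'\tilde\vartheta}\right]\right)-\tau\right\}.$$

**Step 4.** Estimate each column of $\Gamma_i$ by its sample average on a different one of the remaining $n$ cells. Call the result $\hat\Gamma$. Let $\Psi_i(c)$ be the average of $\lambda'\operatorname{adj}(\hat\Gamma)\hat v(c)$ over the $n+2$ cyclic reassignments of the cells.

**Step 5.** Let $\bar c$ be the average of all pilot values $z_\infty'\tilde\theta$. Let $\hat\gamma$ solve $\sum_i\Psi_i(c)=0$ in $[\bar c-2\delta,\bar c+2\delta]$, and set $\hat\gamma=\bar c$ if there is no unique solution.

**Step 6.** With i.i.d. standard normal $w_i$, form the score bootstrap draw (Kline and Santos, 2012)
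$$\gamma^*=\hat\gamma-\sum_iw_i\Psi_i(\hat\gamma)\Big/\sum_i\dot\Psi_i(\hat\gamma).$$

### 4.2 Bootstrap consistency

**Theorem 3.** *(a) Assume (B1)–(B5), and let $N,T\to\infty$ with $N=O(T^{r-1-\nu})$. With $D_N=\dot\gamma(\tau)^{k-1}N^{-1}\sum_i\det\Gamma_i$,*
$$\sqrt{NT}\,D_NV_N^{-1/2}\,(\hat\gamma-\gamma(\tau))\xrightarrow{d}\mathcal N(0,1),$$
*and*
$$\sup_{v}\Big|\mathrm P\{\sqrt{NT}(\gamma^*-\hat\gamma)\le v\mid\text{data}\}-\mathrm P\{\sqrt{NT}(\hat\gamma-\gamma(\tau))\le v\}\Big|\xrightarrow{p}0 .$$

*(b) Suppose instead that $N\asymp T^{r-1+\nu}$ for some $\nu>0$, and that $L$ is large enough given $(\tau,\varepsilon,r)$. Fix any law of $x_{it}$ on the unit ball. There is a sequence $A_T\to\infty$ such that every estimator $\hat\gamma$ satisfies*
$$\liminf\ \sup\ \mathrm P\{\sqrt{NT}\,|\hat\gamma-\gamma(\tau)|>A_T\}>0,$$
*where the supremum is over panels that are i.i.d. over time and satisfy (B1)–(B3).*

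Applying part (a) to $p$ linearly independent directions that satisfy its conditions estimates the whole vector $\beta(\tau)$ at rate $\sqrt{NT}$.

**Remark 3.** Theorem 3 concerns rates and coverage, and we do not claim efficiency. Extrapolation inflates the variance by a constant, which can be very large when $k$ is large or $\dot\gamma(\tau)$ is small.

## 5 Conclusion

Quantile-specific individual effects can be differenced out once the linear specification is used at more than one quantile. Under unrestricted temporal dependence, the transformation delivers every identified average of the coefficient function and attains the best possible order of accuracy. Under geometric mixing, it gives $\sqrt{NT}$ bootstrap inference over a range of panel dimensions set by the smoothness of the common slope.

Several questions remain. We have not determined the minimax rate of Theorem 1(c) with several regressors, nor whether serial independence narrows the identified set at fixed $T$. Theorem 3 excludes flat slopes, discrete regressors and the boundary case $N\asymp T^{r-1}$. We have not studied finite-sample performance.

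## A Proof of the main results

Constants $c,C$ may change from line to line. We use three standard facts.

**(F1)** Suppose two laws are at total variation distance $\mathrm{TV}$ and their parameters differ by $D$. Then under one of them, any estimator errs by at least $D/2$ with probability at least $(1-\mathrm{TV})/2$. A bounded $\chi^2$ divergence keeps $\mathrm{TV}$ away from one (Tsybakov, 2009, Chapter 2).

**(F2)** Under (B1), the joint law of $m$ blocks separated by $j$ periods is within $mC_0a_0^j$ of the product of their laws in total variation (Berbee, 1979).

**(F3)** Under (B1), bounded functions of observations $j$ periods apart have covariance $O(a_0^j)$. A centered sum of $l$ consecutive bounded terms has fourth moment $O(l^2)$ (Yokoyama, 1980).

The supporting Lemmas A.1–A.3 follow the proofs of the theorems.

### Proof of Theorem 1

*Identification of the moments.* For $k\le T-1$ and the path $X^\circ$ in (A5), put
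$$c_t=\prod_{j\le k+1,\ j\ne t}(a_t-a_j)^{-1},\qquad t\le k+1. \tag{4}$$
These weights extract the leading coefficient of a polynomial of degree $k$. The polynomial $a\mapsto\int(\alpha_i+x_0'\beta+a\,d'\beta)^k$ has leading coefficient $\mu_k$. Hence (2) and (A3) give
$$\mathrm E\Big[\sum_tc_ty_{it}^k\ \Big|\ \|X_i-X^\circ\|<\eta\Big]\to\mu_k\quad\text{as }\eta\to0 .$$
This proves sufficiency in (a). Lemma A.1 with $K=T-1$ then gives the upper bound in (b).

*Upper bound in (c).* For each unit use (4) with $a_t=d\,x_{it}$. Since $\int_{-1}^1|x-x'|^{-1/2}dx'\le4$, (A6) gives $\mathrm E|c_t|^{1/2}\le2L(4L)^k$. By Markov's inequality there is a $C_1$ such that, for every $k$, the event $\sum_t|c_t|\le C_1^k$ has probability at least $1/2$.

Let $\bar\mu_k$ be the average of $\sum_tc_ty_{it}^k$ over the $N_k$ units on this event, and zero if there are none. Given the regressors, the terms are independent, bounded by $C^k$, and have mean $\mu_k$. Therefore
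$$\mathrm E(\bar\mu_k-\mu_k)^2\le C^k\,\mathrm E(1+N_k)^{-1}\le 2C^k/N .$$
Choose a nondecreasing $\hat b$, bounded by $M$ and satisfying (A4), that minimizes $\max_{k\le K}|\int\hat b^k-\bar\mu_k|$ to within $N^{-1/2}$. By Lemma A.1,
$$\mathrm E|\hat b(\tau)-b(\tau)|\le C(K^{-r}+C^KN^{-1/2}).$$
Take $K=(T-1)\wedge\lceil c\log N\rceil$ with $c$ small.

*Necessity in (a).* Let $\phi\in C_c^\infty(0,1)$, and choose $\rho<1/4$ so that $\phi$ is supported in $[2\rho,1-2\rho]$. Let $\psi$ be a smooth density supported in $(-\rho,\rho)$. With $s_t=2+d'x_t$, set
$$\zeta=c_0\prod_{t=1}^T(\partial_v-s_t\partial_a)\,[\psi(a)\phi(v)] .$$
For each $t$, $\zeta(y-s_tv,v)$ is the derivative in $v$ of a compactly supported function, so it integrates to zero. Also $\int\zeta\,da=c_0\phi^{(T)}$.

For small $c_0$, Lemma A.2 gives two equivalent structures in $\mathcal M$ whose functionals differ by $2c_0\int g\phi^{(T)}$. If this vanishes for every $\phi$, then $g$ is a polynomial of degree below $T$ on $(0,1)$. Adding a constant multiple of $d$ to both slopes gives the same conclusion on every unit interval in $[-M,M]$, and hence on all of it.

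*Lower bounds in (b) and (c).* Let $K$ be odd, $\rho=\min(\tau,1-\tau)/3$ and $\Delta=\rho/(24K)$. Put $s_j=2$ for $j>T$. Let $\phi$ be a smooth density supported in $(-1,1)$.

Let $\psi$ be the convolution of a fixed smooth density on $[-\rho/4,\rho/4]$ with $K$ uniform densities on $[-\rho/(4K),\rho/(4K)]$. This is a classical cutoff (Hörmander, 1983, Section 1.3). Differentiating each uniform factor once shows that $\|\psi^{(K)}\|_\infty\le C(4K/\rho)^K$, while $\|\psi\|_\infty\le C$.

With independent random signs $\epsilon_1,\dots,\epsilon_K$, define
$$\zeta(a,v)=c_0K^{3/2-r}\,\mathrm E\Big[\epsilon_1\cdots\epsilon_K\ \psi\Big(a+\Delta\sum_js_j\epsilon_j\Big)\,\phi\Big(\frac{v-\tau}\Delta-\sum_j\epsilon_j\Big)\Big].$$
This function has the support required in Lemma A.2. Its marginal $\bar\zeta=\int\zeta\,da$ does not depend on $X$ and integrates to zero. We verify three further properties.

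(i) *Smoothness.* For given $v$, at most one value of $\sum_j\epsilon_j$ contributes, and it has probability at most $K^{-1/2}$. Hence $|\partial_v^m\zeta|\le Cc_0K^{1-r+m}\le Cc_0$ for $m\le r-1$. For $c_0$ small, independently of $K$, Lemma A.2 applies and both structures satisfy (A4).

(ii) *Separation.* Since $K$ is odd,
$$\int_0^\tau\bar\zeta=c_0K^{3/2-r}\Delta\ \mathrm E\Big[\epsilon_1\cdots\epsilon_K\,I\Big(\sum_j\epsilon_j<0\Big)\Big].$$
Averaging over $\epsilon_K$ gives zero unless the other signs sum to zero. The expectation therefore has absolute value $\frac12\mathrm P\{\epsilon_1+\dots+\epsilon_{K-1}=0\}\ge cK^{-1/2}$. Now $G_\pm(\tau)=\tau\pm\int_0^\tau\bar\zeta$, and both densities are at most $2$. It follows that $|b_+(\tau)-b_-(\tau)|\ge cK^{-r}$.

(iii) *Projections.* Substitute $v=\tau+\Delta(e+\sum_j\epsilon_j)$. Then $\int\zeta(y-s_tv,v)\,dv$ equals
$$c_0K^{3/2-r}\Delta\int\phi(e)\,\mathrm E\Big[\epsilon_1\cdots\epsilon_K\,\psi\Big(y-s_t(\tau+\Delta e)+\Delta\sum_j(s_j-s_t)\epsilon_j\Big)\Big]de .$$
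The expectation is an iterated central difference, so it is bounded by $\|\psi^{(K)}\|_\infty\prod_j\Delta|s_j-s_t|$. The projection therefore vanishes for $t\le K$. For every $t$ it is at most $Cc_03^{-K}$, because $|s_j-s_t|\le2$.

For (b), take the smallest odd $K\ge T$. The two structures are then equivalent.

For (c), take the smallest odd $K\ge T\wedge\log N$. If $K\ge T$, the structures are equivalent. Otherwise $K\ge\log N$, and the laws of the full sample are within $Cc_0N3^{-K}\le1/2$ in total variation for small $c_0$. Apply (F1). ∎

### Proof of Theorem 2

(a) Let $a\neq0$ and $k\le K$. The polynomial $a'p_k$ and the monomials of lower degree are linearly independent, and there are at most $T$ of them. Their evaluation determinant at that many points is a nonzero polynomial in $X_i$. Hence $\Pi_{ik}P_{ik}a\ne0$ almost surely, and $\mathrm E[P_{ik}'\Pi_{ik}P_{ik}]$ is nonsingular.

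The vectors $P_{ik}'\Pi_{ik}(y_i^k-P_{ik}m_k)$, stacked over $k$, are i.i.d. and bounded. They have mean zero by Lemma 1. The law of large numbers and the central limit theorem give the normal limit. Given the data, $\sqrt N(\mu^*-\hat\mu)$ is exactly normal, and its covariance is the sample sandwich matrix, which is consistent.

(b) We use the sign-change argument for Chebyshev systems (Karlin and Studden, 1966). Let $\vartheta\ne\tilde\vartheta$. The difference $e=b_\vartheta-b_{\tilde\vartheta}$ changes sign at points $u_1<\dots<u_j$ with $j<K$, and the two functions take a common value $v_l$ at $u_l$. Let $Q$ be a polynomial with $\dot Q(v)=\prod_l(v-v_l)$. It has degree at most $K$.

For $u$ between consecutive sign changes, both $b_\vartheta(u)$ and $b_{\tilde\vartheta}(u)$ lie between the corresponding roots of $\dot Q$, and similarly on the two end intervals. Thus $Q(b_\vartheta)-Q(b_{\tilde\vartheta})$ has one sign on $[0,1]$ and is not identically zero. The first $K$ moments therefore differ.

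Likewise, for any nontrivial combination $e$ of the $\phi_j$, placing the roots of $\dot Q$ at the values of $b_\vartheta$ where $e$ changes sign gives $\int\dot Q(b_\vartheta)e\ne0$. The moment map is thus injective on the compact set $\Theta$ and has a nonsingular Jacobian. Near $\mu$, the minimum distance solution is its $C^1$ inverse, and the delta method applies to both $\hat\vartheta$ and $\vartheta^*$. ∎

### Proof of Theorem 3(a)

Write $\gamma_0=\gamma(\tau)$ and $\sigma=\dot\gamma(\tau)$. All bounds are uniform in $i$.

*Reductions.* By (F2), making all cells independent changes the law of the retained data by at most $CNa_0^{(\log T)^2}\to0$. We therefore assume that they are independent.

By Lemma A.3, all pilot regressions are within $\delta$ of their targets with probability tending to one. Replace any that is not by its target. This involves only the pilot cell and so preserves independence. Since $h^2\le\delta$,
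$$\|\tilde\vartheta-\dot\theta_i(\tau)\|\le C\delta/h=CT^{-\kappa}.$$
In particular $z_{it}'\tilde\vartheta$ and $|\tilde\sigma|$ are bounded away from zero, where $\tilde\sigma=z_\infty'\tilde\vartheta$.

Fix a unit and an assignment of cells. Let $v(c)$ be the mean of $\hat v(c)$ given the pilot, and consider $|c-\gamma_0|\le3\delta$.

*The conditional mean.* For $|u|\le2h$, let
$$\eta(u)=\theta_i(\tau+u)-\tilde\theta-u\tilde\vartheta=O(\delta),\qquad \ell(c)=(c-z_\infty'\tilde\theta)/\tilde\sigma=O(\delta).$$
Given $x$, represent $y$ as its conditional quantile at a uniform rank $\tau+u$. The residual $(y-z'\tilde\theta)/z'\tilde\vartheta$ is nondecreasing in $u$, and equals $u+z'\eta(u)/z'\tilde\vartheta$ for $|u|\le2h$. Because $\delta=o(h)$, the function $S$ in Step 3 equals $1$ for $u\le-2h$ and $0$ for $u\ge2h$. Hence the mean of $\psi_{it}(c)$ given $x$ and the pilot is $(z'\tilde\vartheta)^kH(z/z'\tilde\vartheta,c)$, where
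$$H(Z,c)=\int_{-2h}^{2h}S\Big(\frac{\ell(c)-u-Z'\eta(u)}h\Big)du-2h .$$
In particular $v=O(h)$ and $\dot v=O(1)$.

Expand $S$ to order $k$ in $Z'\eta(u)/h$. For bounded $Z$,
$$H(Z,c)=\sum_{j\le k}H_j(Z,c)+O(hT^{-\kappa(k+1)}),$$
where $H_j$ is a homogeneous polynomial of degree $j$ in $Z$. By the choice of $k$, the remainder is $O(h^r)$. Its derivative in $c$ is $O(T^{-\kappa(k+1)})$.

The function $F(z)=\sum_j(z'\tilde\vartheta)^{k-j}H_j(z,c)$ is a homogeneous polynomial of degree $k$. If $F(1,x)=a'P(x)$, then $F(z_\infty)=\lambda'a$. Applying the expansion at the observed $z$ gives $v(c)=\Gamma_ia+O(h^r)$. Applying it again at $z_\infty$ gives
$$\lambda'\operatorname{adj}(\Gamma_i)v(c)=\det(\Gamma_i)\,\tilde\sigma^kH(z_\infty/\tilde\sigma,c)+O(h^r), \tag{5}$$
with a remainder whose derivative in $c$ is $o(1)$.

At $Z=z_\infty/\tilde\sigma$, the argument of $S$ is $(c-\gamma(\tau+u))/(h\tilde\sigma)$, from which the function $\alpha_i$ has disappeared. With $G$ the local inverse of $\gamma$, integration by parts gives
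$$H(z_\infty/\tilde\sigma,c)=\int\{G(c-h\tilde\sigma\omega)-\tau\}\,dS(\omega).$$
By (B3) and the vanishing moments of $S$, this is $O(h^r)$ at $c=\gamma_0$. Its derivative in $c$ is $1/\sigma+o(1)$. So (5) yields
$$\lambda'\operatorname{adj}(\Gamma_i)v(\gamma_0)=O(h^r),\qquad \lambda'\operatorname{adj}(\Gamma_i)\dot v(c)=\sigma^{k-1}\det\Gamma_i+o(1). \tag{6}$$

*Linearization.* Let $\hat v^0$ be the average, over the cell used in Step 3, of
$$P(x_{it})(z_{it}'\dot\theta_i(\tau))^k\{I(y_{it}\le z_{it}'\theta_i(\tau))-\tau\}.$$
It has mean zero. At $c=\gamma_0$,
$$\begin{aligned}\lambda'\operatorname{adj}(\hat\Gamma)\hat v={}&\lambda'\operatorname{adj}(\Gamma_i)\hat v^0+\lambda'\operatorname{adj}(\Gamma_i)(\hat v-v-\hat v^0)\\&+\lambda'\{\operatorname{adj}(\hat\Gamma)-\operatorname{adj}(\Gamma_i)\}\hat v+\lambda'\operatorname{adj}(\Gamma_i)v .\end{aligned}$$

The second term has mean zero. Given the pilot, the summands of $\hat v-\hat v^0$ are bounded and have absolute mean $O(T^{-\kappa})$. By (F3), their covariances are $O(T^{-\kappa}\wedge a_0^j)$. This term therefore has variance $o(1/T)$.

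The third term also has mean zero, because minors are multilinear in the columns of $\hat\Gamma$, and these columns are independent of each other and of $\hat v$. Its variance is $O(1/T)\,\mathrm E\|\hat v\|^2=o(1/T)$.

The fourth term is $O(h^r)$ by (6), and $NTh^{2r}=O(T^{-\nu/3})\to0$.

Averaging over the assignments of cells gives
$$\sqrt T\,\Psi_i(\gamma_0)=\xi_i+e_i+o(N^{-1/2}). \tag{7}$$
Here $\xi_i$ is $\sqrt T$ times the average of $\xi_{it}$ over the retained periods, and the $e_i$ are independent and centered with variance $o(1)$. By (F3), $\mathrm E\xi_i^4\le C$ and $N^{-1}\sum_i\mathrm E\xi_i^2=V_N+o(1)$. Lyapunov's theorem gives
$$(T/N)^{1/2}V_N^{-1/2}\sum_i\Psi_i(\gamma_0)\xrightarrow{d}\mathcal N(0,1). \tag{8}$$

*The derivative.* The first two derivatives of $\psi_{it}(c)$ are $O(1/h)$ and $O(1/h^2)$, and they vanish outside an event of probability $4h$. By (F3), the corresponding derivatives of $\hat v-v$ have variances $O(\log T/(Th))$ and $O(\log T/(Th^3))$. Integrating the second derivative over an interval of length $6\delta=o(h)$ shows that the supremum of the first tends to zero in $L^2$. With (6), this gives
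$$\mathrm E\sup_{|c-\gamma_0|\le3\delta}\big|\dot\Psi_i(c)-\sigma^{k-1}\det\Gamma_i\big|^2\to0. \tag{9}$$

*Conclusion.* The interval in Step 5 contains $[\gamma_0-\delta,\gamma_0+\delta]$ and is contained in $[\gamma_0-3\delta,\gamma_0+3\delta]$. Also $|D_N|\ge c$ and $(NT)^{-1/2}=o(\delta)$. By (8) and (9), a unique root exists with probability tending to one, and the mean value theorem gives its normal limit.

By (7), (9) and $T(\hat\gamma-\gamma_0)^2=O_p(1/N)$, we have $(T/N)\sum_i\Psi_i(\hat\gamma)^2=V_N+o_p(1)$. Given the data, $\sqrt{NT}(\gamma^*-\hat\gamma)$ is therefore centered normal with variance $V_N/D_N^2+o_p(1)$. ∎

### Proof of Theorem 3(b)

Let $y_{it}=\omega_i+s_{it}B_{it}$ with $s_{it}=2+d'x_{it}$, where the $B_{it}$ are i.i.d. and independent of the regressors. Then $\beta=d\,\gamma$ and $\alpha_i=\omega_i+2\gamma$, where $\gamma$ is the quantile function of $B_{it}$.

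Under the null, $B_{it}$ has the standard normal density $\varphi$, with $\tau$-quantile $v_\tau$. Under the alternative its density is $\varphi+f$, where
$$f(v)=\ell^{r-1}\chi^{(m)}\Big(\frac{v-v_\tau}{\ell}\Big),\qquad \ell=T^{-1/2-e},\qquad e=\frac{\nu}{4r-2}.$$
Here $m$ is a large integer and $\chi\in C_c^\infty(-1,1)$ satisfies $\chi^{(m-1)}(0)\ne0$, with derivatives up to order $m+r-1$ bounded by one. Both models satisfy (B1)–(B3) for large $L$ and $T$. Their targets differ by at least $c\ell^r$, and
$$NT\ell^{2r}\asymp T^{\nu(r-1)/(2r-1)}\to\infty.$$

Give the $\omega_i$ independent standard normal priors. With $g=f/\varphi$, the likelihood ratio of one unit is $\mathrm E_0[\prod_t(1+g(B_{it}))\mid y_i,X_i]$. We expand the product.

Under the null, $B_{it}$ given the data is normal with standard deviation at least $cT^{-1/2}$. Integrating by parts $m$ times gives
$$|\mathrm E_0[g(B_{it})\mid y_i,X_i]|\le C(\ell\sqrt T)^{m+1}=CT^{-e(m+1)}.$$
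The linear terms thus contribute $o(1/N)$ to the $\chi^2$ divergence when $m$ is large.

Put $\varsigma=\mathrm E_0g^2=O(\ell^{2r-1})$. By Jensen's inequality and orthogonality, the terms of degree two or more have second moment at most
$$(1+\varsigma)^T-1-T\varsigma=O(T^2\ell^{4r-2})=O(T^{3-2r-\nu})=O(1/N).$$
The $\chi^2$ divergence of the full sample is therefore bounded. Since a supremum over the effects dominates the prior average, (F1) completes the proof. ∎

### Supporting lemmas

**Lemma A.1 (From moments to quantiles).** *Let $b,\tilde b$ be nondecreasing, bounded by $M$, and satisfy (A4). If their moments of orders $1,\dots,K$ differ by at most $\eta$, then*
$$|b(\tau)-\tilde b(\tau)|\le C(K^{-r}+C^K\eta).$$

*Proof.* Let $G,\tilde G$ be the corresponding distribution functions and $D=G-\tilde G$. Then $D$ is supported in $[-M,M]$, and $|\int v^jD(v)\,dv|\le\eta$ for $j<K$. Put $\Lambda=K/(2eM)$. By Taylor expansion, the Fourier transform of $D$ is at most $\eta e^\Lambda+2M2^{-K}$ on $[-\Lambda,\Lambda]$.

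Let $\phi$ be an even Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. With $\phi_\Lambda(v)=\Lambda\phi(\Lambda v)$,
$$E:=\|D*\phi_\Lambda\|_\infty\le C\Lambda(\eta e^\Lambda+2^{-K})\le C(K^{-r}+C^K\eta).$$

Let $\delta_0=\varepsilon/(2L)$, and suppose without loss of generality that $\tilde b(\tau)\ge b(\tau)$. Within $2\delta_0$ of its own $\tau$-quantile, each distribution function has $r$ bounded derivatives and slope at least $1/L$.

If $\tilde b(\tau)-b(\tau)\le\delta_0$, then $D$ has $r$ bounded derivatives within $\delta_0$ of $b(\tau)$. The vanishing moments and rapid decay of $\phi$ give $|D(b(\tau))|\le E+C\Lambda^{-r}$. The claim follows because $D(b(\tau))\ge(\tilde b(\tau)-b(\tau))/L$.

Otherwise $D\ge\delta_0/(2L)$ on $(b(\tau)+\delta_0/2,\,b(\tau)+\delta_0)$. Let $\chi$ be a translate of a fixed smooth density, supported in this interval. Then
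$$\frac{\delta_0}{2L}\le\int D\chi\le E+\|\chi-\chi*\phi_\Lambda\|_1\le E+C\Lambda^{-r}.$$
The claim follows because $|b(\tau)-\tilde b(\tau)|\le2M$. ∎

**Lemma A.2 (From ghosts to equivalent panels).** *Let $0<\rho<1/4$ and $s_t=2+d'x_t\in[1,3]$. For each path $X$, let $\zeta(a,v)$ be a $C^1$ function, measurable in $X$ and supported in $[-\rho,\rho]\times[2\rho,1-2\rho]$. Suppose that $\bar\zeta(v)=\int\zeta(a,v)\,da$ does not depend on $X$ and integrates to zero. Put $G_\pm(v)=v\pm\int_0^v\bar\zeta$ on $[0,1]$.*

*If $|\zeta|$ and $|\partial_v\zeta|$ are below a constant that depends only on $\rho$, there are two structures satisfying (A1)–(A3), with slopes $\beta_\pm=d\,b_\pm$ and $b_\pm=G_\pm^{-1}$, whose laws of $(y_i,X_i)$ are at total variation distance at most*
$$\eta=3\sup_{X,t,y}\Big|\int\zeta(y-s_tv,v)\,dv\Big| .$$

*Proof.* Condition on $X$. We first construct the effects and then the temporal dependence.

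*The effects.* The functions $1/(2\rho)\pm\zeta$ are densities on $[-\rho,\rho]\times[0,1]$ whose second marginals have distribution functions $G_\pm$. Let $\omega$ be uniform on $(-\rho,\rho)$. Let $A_\pm(\cdot,v)$ be the increasing map that carries the law of $\omega$ to the conditional law of the first coordinate given $v$. Then $A_\pm(\omega,v)=\omega$ for $v\notin[2\rho,1-2\rho]$, and implicit differentiation gives
$$|\partial_vA_\pm|\le C(\|\zeta\|_\infty+\|\partial_v\zeta\|_\infty).$$

Define $\alpha_\pm(u)=A_\pm(\omega,b_\pm(u))+2b_\pm(u)$. It is bounded by $3$, and it determines $\omega=\alpha_\pm(0+)$. Moreover
$$\alpha_\pm(u)+x_t'\beta_\pm(u)=A_\pm(\omega,v)+s_tv\quad\text{at }v=b_\pm(u).$$
For small $\zeta$ this is increasing in $u$. It is the quantile function of the density
$$f_t^\pm(y\mid\omega)=\frac{1\pm\bar\zeta(v)}{s_t+\partial_vA_\pm(\omega,v)},\qquad y=A_\pm(\omega,v)+s_tv,$$
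on $[\omega,\omega+s_t]$. We may assume that $f_t^\pm$ is within $1/48$ of $1/s_t$ there. It equals $1/s_t$ outside the interval $I_t=[\rho,s_t-\rho]$, which lies inside the support for every $\omega$.

Write $f_t^\pm=m_t\pm e_t$. Then $e_t(\cdot\mid\omega)$ is supported in $I_t$, integrates to zero, and is bounded by $1/48$. If $V\sim G_\pm$ is independent of $\omega$, then $(A_\pm(\omega,V),V)$ has density $1/(2\rho)\pm\zeta$. Hence
$$\bar e_t(y):=\mathrm E_\omega e_t(y\mid\omega)=\int\zeta(y-s_tv,v)\,dv,$$
and $\eta\le1/16$.

*The dependence.* Let $q_t$ be the uniform density on $I_t$, so that $1/3\le q_t\le2/s_t$ there. Set
$$r_t=\frac{m_t-(1/8+\eta)q_t}{7/8-\eta}.$$
Given $\omega$, let $(y_1,\dots,y_T)$ have density
$$\begin{aligned}&\Big(\frac78-\eta\Big)\prod_tr_t(y_t\mid\omega)+\frac1{16}\prod_t\{q_t(y_t)\pm16e_t(y_t\mid\omega)\}\\&\quad+\frac1{16}\,\mathrm E_{\omega'}\prod_t\{q_t(y_t)\mp16e_t(y_t\mid\omega')\}+\eta\prod_t\{q_t(y_t)\pm\bar e_t(y_t)/\eta\}.\end{aligned}$$
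Here $\omega'$ is an independent copy of $\omega$, and the last term is omitted if $\eta=0$. By the bounds above, every factor is a probability density.

The $t$-th marginal is $m_t\pm e_t\mp\bar e_t\pm\bar e_t=f_t^\pm$, so (1) holds exactly. Now average over the unobserved $\omega$. Changing the sign leaves the first term unchanged and interchanges the second and third. The two observable laws therefore differ only in the last term, which has mass $\eta$. ∎

**Lemma A.3 (Pilot estimates).** *Under (B1), (B2) and (B4), each quantile regression in Step 2 of Section 4.1 is farther than $\delta$ from its target with probability $O(T^{-A})$ for every $A$.*

*Proof.* Let $\mathbb D(e)$ be the average check loss at the target plus $e$, minus its value at the target. On the sphere $\|e\|=\delta$, (B2) and (B4) give $\mathrm E\,\mathbb D(e)\ge c\delta^2$. The summands are bounded by $C\delta$ and are Lipschitz in $e$.

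Split the cell into $j=\lceil(\log T)^2\rceil$ interleaved subsequences. By (F2) and Hoeffding's inequality,
$$\mathrm P\{\mathbb D(e)\le c\delta^2/2\}\le j\exp(-c'T\delta^2/j)+CTa_0^j .$$
Since $T\delta^2=T^{2\kappa}$, this is smaller than any power of $T$. A net of the sphere whose mesh is a small multiple of $\delta^2$ has polynomial size. Hence $\mathbb D>0$ on the whole sphere, except with probability $O(T^{-A})$. By convexity, every minimizer then lies inside the sphere. ∎
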